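# On the exact benefit of stochastic representations in invariance based domain generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shui, Wang and Gagné bound the balanced error in an unseen environment whose class-conditionals lie within total variation $\epsilon$ of the sources. Their bound rewards contracting representations, and only stochastic encoders contract non-trivially. We determine how much such encoders can gain over deterministic predictors, for the population 0-1 risk and unrestricted measurable models. If the sources share an invariant feature that is sufficient in one of them, the supremum of the gain, over all such problems and all numbers of classes, is exactly
$$G(\epsilon)=\max_{m=2,3,\dots}\Big(1-\frac1m\Big)\,\epsilon\,\big(1-\epsilon^{1/(m-1)}\big).$$
This equals $\epsilon(1-\epsilon)/2$ for $\epsilon\ge1/9$. Under the same assumption, a class-wise version of the Dobrushin coefficient gives a bound whose minimum is the minimax risk. For atomless sources without the assumption, the supremum of the gain among exactly invariant representations rises to $\epsilon(1-\epsilon)$, already with two sources.

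**Keywords:** Domain Generalization · Representation Learning · Minimax Risk · Randomized Rounding

## 1 Introduction

A predictor trained on a few environments is often deployed in a different one. A common response is to learn a representation whose distribution, given the label, is the same in all observed environments. This does not determine how the predictor behaves away from them.

Shui, Wang and Gagné [12] quantified the remaining risk. In their bound, a class-conditional shift of size $\epsilon$ costs $\epsilon$ times the Dobrushin coefficient of the encoder, and they propose to regularize the encoder accordingly. Every non-constant deterministic encoder has coefficient one, so any saving must come from randomness in the representation.

An upper bound does not tell us whether this saving is real. *How much lower can the worst-case test error of a stochastic representation be than that of the best deterministic one? Does the Dobrushin coefficient measure the difference?*

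**Contributions.** We answer these questions for the population 0-1 risk, with no restriction on model capacity.

(1) When the sources have a sufficient invariant feature, we find the supremum $G(\epsilon)$ of the gain for every $\epsilon$. The lower bound uses a growing number of classes. We also find the sharp dependence on the Bayes error when both it and $\epsilon$ are at most $1/2$.

(2) Under the same assumption, we sharpen the bound of [12] so that its minimum equals the minimax risk. The original bound can stay at chance level while the minimax accuracy is $1/4$.

(3) For general atomless sources, we show that the sharp constant among exactly invariant representations is $\epsilon(1-\epsilon)$.

## 2 Background and Motivation

Let $\mathcal X$ be a standard Borel space, $\mathcal Y=\{1,\dots,K\}$ with $K\ge 2$, and $\epsilon\in(0,1)$. The sources $\mathcal S_1,\dots,\mathcal S_T$ have class-conditionals $\mathcal S_{t,y}$. Write $d_{\rm TV}(P,Q)=\sup_D|P(D)-Q(D)|$. As in [12], a test environment $\mathcal T$ is *admissible* if
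$$\min_t d_{\rm TV}(\mathcal T_y,\mathcal S_{t,y})\le\epsilon\qquad\text{for every }y .$$

A representation is a Markov kernel $\Phi$ from $\mathcal X$ to a latent space $\mathcal Z$. A classifier is a measurable map $h:\mathcal Z\to\mathcal Y$, so all randomness of the predictor lies in $\Phi$. The pair predicts $y$ with probability $f_y(x)=\Phi(h^{-1}(y)\mid x)$. Its balanced error rate is
$$\mathrm{BER}_{\mathcal T}(h,\Phi)=1-\frac1K\sum_y\mathbb E_{\mathcal T_y}f_y .$$
Every measurable $f$ with values in the probability simplex arises in this way, with $\mathcal Z=\mathcal Y$.

Let $\kappa(\Phi)$ be the largest total variation distance between the latent distributions of one class in two sources. Let $\alpha_{\rm TV}(\Phi)=\sup_{x,x'}d_{\rm TV}(\Phi(\cdot|x),\Phi(\cdot|x'))$ be the Dobrushin coefficient. Theorem 1 of [12] gives, for every admissible $\mathcal T$,
$$\mathrm{BER}_{\mathcal T}(h,\Phi)\le\frac1T\sum_t\mathrm{BER}_{\mathcal S_t}(h,\Phi)+\kappa(\Phi)+\epsilon\,\alpha_{\rm TV}(\Phi).\tag{1}$$

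**Example 1.** Fix $2\le m\le K$. An input is an $m$-element subset of $\mathcal Y$. In every source, class $y$ is uniform on the subsets that contain $y$.

Guessing uniformly inside the subset has source accuracy $1/m$. A shift removes at most a fraction $\epsilon$ of this, leaving $(1-\epsilon)/m$. A non-constant deterministic predictor concentrates its successes on particular inputs, and the shift can remove exactly those. It may therefore do best by giving up some classes in order to protect the others.

Take $m=2$, $\epsilon=1/2$ and $K\to\infty$. We show in the appendix that the three natural quantities have different limits.

| Quantity | Limit |
|---|---|
| Smallest right-hand side of (1) | $1$ |
| Smallest worst-case error, deterministic $\Phi$ | $7/8$ |
| Smallest worst-case error, stochastic $\Phi$ | $3/4$ |

Thus stochastic representations do help here, and (1) does not detect it.

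## 3 Theoretical Analysis

**Performance Metric.** Let $R(h,\Phi)$ be the supremum of $\mathrm{BER}_{\mathcal T}(h,\Phi)$ over admissible $\mathcal T$. We write $R_{\rm sto}$ for its infimum over all pairs, and $R_{\rm det}$ for its infimum over pairs with $\Phi(\cdot|x)=\delta_{\phi(x)}$. The *gain* is $R_{\rm det}-R_{\rm sto}$.

**Invariance Criteria.** We call $\Phi$ *invariant* if $\kappa(\Phi)=0$. A measurable map $u$ on $\mathcal X$ is a *sufficient invariant feature* if:

- for each $y$, the law of $u(x)$ under $\mathcal S_{t,y}$ does not depend on $t$;
- in one source, say $\mathcal S_1$, the balanced posteriors $p_y=d\mathcal S_{1,y}/d\mu$, where $\mu=\sum_y\mathcal S_{1,y}$, can be chosen to be measurable functions of $u$.

For instance, $x$ may consist of an invariant shape $u$ and a spurious color, where in one source the color is independent of the label given $u$. The condition always holds when $T=1$.

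For integers $m\ge2$, put $G_m(\epsilon)=(1-\frac1m)\,\epsilon\,(1-\epsilon^{1/(m-1)})$, so that $G=\max_mG_m$.

**Theorem 1.** *Suppose that the sources have a sufficient invariant feature. Then $R_{\rm sto}$ and $R_{\rm det}$ are attained by invariant representations, and*
$$R_{\rm det}-R_{\rm sto}\le G(\epsilon).$$
*Conversely, for all $T\ge1$ and $K\ge m\ge2$, Example 1 has such a feature and satisfies*
$$R_{\rm det}-R_{\rm sto}\ge G_m(\epsilon)-\frac m{2K}.$$
*Hence the supremum of the gain over these problems is $G(\epsilon)$. For $\epsilon\ge1/9$, we have $G(\epsilon)=\epsilon(1-\epsilon)/2$.*

**Discussions.**

(1) The upper bound covers every encoder and therefore every regularizer. None can beat the best deterministic invariant predictor by more than $G(\epsilon)$. The maximum of $G$ is $1/8$, attained only at $\epsilon=1/2$.

(2) The hardest problem changes with the radius. Two-way ambiguity is extremal for $\epsilon\ge1/9$, whereas $G(0.01)=0.006$ comes from $m=3$. As $\epsilon\to0$, the maximizing $m$ diverges and $G(\epsilon)/\epsilon\to1$.

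(3) The Gaussian encoders considered in [12] suffice for the lower bound. In Example 1, add $\mathcal N(0,\sigma^2I)$ noise to the indicator vector of the subset, and let $h$ select the largest coordinate. As $\sigma\to0$, this converges to uniform guessing inside the subset.

### 3.1 A class-wise coefficient and the minimax risk

Define
$$\bar\alpha(h,\Phi)=\frac1K\sum_y\big(\sup_x f_y(x)-\inf_x f_y(x)\big).$$
Each summand is at most $\alpha_{\rm TV}(\Phi)$, so $\bar\alpha\le\alpha_{\rm TV}$.

For $\lambda>0$, let $E(x,\lambda)=\{y:p_y(x)>\lambda\}$. For non-empty $E\subseteq\mathcal Y$, let $w(E)$ be the $\mu\otimes\mathrm{Lebesgue}$ measure of $\{(x,\lambda):E(x,\lambda)=E\}$. Since $\int p_y\,d\mu=1$,
$$\sum_{E\ni y}w(E)=1\qquad\text{for every }y.\tag{2}$$
For $a\in[0,1]^K$, write $a(E)=\sum_{y\in E}a_y$ and
$$V(a)=\sum_Ew(E)\min\{1,a(E)\}-\epsilon\sum_ya_y .$$
One should read $a_y$ as a cap on the probability of predicting $y$.

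**Lemma 1.** *Inequality (1) remains true with $\bar\alpha(h,\Phi)$ in place of $\alpha_{\rm TV}(\Phi)$. If the sources have a sufficient invariant feature, then the minimum of this sharpened bound over $(h,\Phi)$ equals $R_{\rm sto}$. In that case,*
$$K(1-R_{\rm sto})=\max\Big\{1,\max_{a\in[0,1]^K}V(a)\Big\},\qquad K(1-R_{\rm det})=\max\Big\{1,\max_{a\in\{0,1\}^K}V(a)\Big\},$$
*and both risks are attained by invariant representations.*

### 3.2 Rounding the caps

Lemma 1 reduces the problem to rounding $a$ to a binary vector. We discard class $y$ with probability $q(a_y)$, where
$$q(a)=\begin{cases}\epsilon^{a/(1-a)}\quad(\text{with }q(1)=0),&\epsilon<1/9,\\[2pt] \min\big\{1,\ (\epsilon+\tfrac23-\tfrac43a)_+\big\},&\epsilon\ge1/9.\end{cases}\tag{3}$$
The next inequality is the main step. It shows that one rounding rule handles all set sizes and all unequal caps at once.

**Lemma 2.** *For all $m\ge1$ and $a_1,\dots,a_m\in[0,1]$,*
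$$\Psi(a_1,\dots,a_m):=\min\Big\{1,\sum_ia_i\Big\}-1+\prod_iq(a_i)+\epsilon\sum_i\big(1-q(a_i)-a_i\big)\le m\,G(\epsilon).$$
*For $\epsilon\ge1/9$, this holds with $G_2(\epsilon)$ in place of $G(\epsilon)$.*

### 3.3 Relation with the Bayes error

The classes in Example 1 overlap heavily. When they overlap less, the possible gain shrinks in proportion.

**Theorem 2.** *Suppose that the sources have a sufficient invariant feature and that $\epsilon\le1/2$. Let $r=1-\frac1K\int\max_yp_y\,d\mu$ be the balanced Bayes error of $\mathcal S_1$. Then*
$$R_{\rm det}-R_{\rm sto}\le\epsilon(1-\epsilon)\,r .$$
*For all $2\le k\le K$, there is such a problem with $r=k/(2K)$ and gain at least $\epsilon(1-\epsilon)r-2/K$.*

### 3.4 Sources without a sufficient invariant feature

For general sources, requiring invariance can change the optimal risks. Let $R^{\rm inv}_{\rm sto}$ and $R^{\rm inv}_{\rm det}$ be the two infima restricted to invariant representations.

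**Theorem 3.** *Consider problems in which every $\mathcal S_{t,y}$ is atomless.*

*i) Both $R_{\rm det}-R_{\rm sto}$ and $R^{\rm inv}_{\rm det}-R^{\rm inv}_{\rm sto}$ are at most $\epsilon(1-\epsilon)$.*

*ii) For all $\epsilon$ and $K$, some problem with $T=2$ has $R^{\rm inv}_{\rm det}-R^{\rm inv}_{\rm sto}\ge\epsilon(1-\epsilon)-2/K$.*

*iii) For integers $K\ge m\ge2$ and $\epsilon=1/m$, some problem with $T=\binom{K-1}{m-1}$ has $R_{\rm det}-R_{\rm sto}\ge\epsilon(1-\epsilon)-m/K$.*

The assumption of Theorem 1 therefore cannot be dropped. For $\epsilon\ge1/9$ and atomless sources, dropping it exactly doubles the supremum of the gain among invariant representations.

## 4 Practical Implementations

The proof of Theorem 1 is constructive when the source distributions are known. If $\mathcal X$ is finite, at most $K|\mathcal X|$ weights $w(E)$ are non-zero, and maximizing $V$ is a linear program.

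**Algorithm 1** (for sources with a sufficient invariant feature)

1. Maximize $V$ over $[0,1]^K$, obtaining $a$. If $V(a)\le1$, return a constant predictor.
2. *Stochastic predictor.* Given $x$, visit the labels in decreasing order of $p_y(x)$, breaking ties by index. Give label $y$ probability $a_y$, or the remaining probability if that is smaller.
3. *Deterministic predictor.* Before deployment, discard each label independently with probability $q(a_y)$. Predict the retained label with the largest $p_y(x)$, or a fixed label if none is retained.

The stochastic predictor is minimax. The worst-case error of the deterministic predictor, averaged over the single draw in step 3, is at most $R_{\rm sto}+G(\epsilon)$. Both are invariant. These guarantees do not include the error of estimating $p_y$.

## 5 Related Work

**Randomization in robust classification.** Huber [10] solved robust testing of two hypotheses under total variation uncertainty. The survey [5] explains why least favorable distributions do not extend well to more hypotheses.

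For $f$-divergence balls around the joint distribution, Hu et al. [9] showed that ordinary 0-1 risk minimization is already optimal among deterministic classifiers. Zhai et al. [13] extended this to the conditional value at risk. They also showed that a randomized classifier is at least as robust as a deterministic one with the same average error. That is the mechanism behind Example 1. Our comparison is with the *best* deterministic predictor, which may sacrifice classes.

For norm-bounded perturbations of individual inputs, Gnecco Heredia et al. [7] express the randomization gap as the integrality gap of a packing problem and construct gaps approaching $1/2$. Their uncertainty set is different from ours.

**Relation with Coverage Problems.** Maximizing $V$ over binary vectors is a maximum facility location problem. Ageev and Sviridenko [1] obtained the ratio $2(\sqrt2-1)$ for a shifted form of that objective by randomized rounding. Rounding through a function of the fractional solution goes back to Goemans and Williamson [8]. Barman and Fawzi [3] analyze a related relaxation for channel coding. The set system in Example 1 is the standard gap instance for coverage [2, 6].

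The closest result is by Filmus, Schwartz and Smal [6]. They find the tight multiplicative gap for coverage when a fixed fraction of the sets is selected. Our affine rounding rules follow their use of an affine map and the AM–GM inequality. Combined with Lemma 1, their rounding lemma already yields the radius-free bound $1/8$. Their rule keeps the expected number of selected sets fixed and does not depend on $\epsilon$, and $1/8$ is the true value only at $\epsilon=1/2$. Lemma 2 gives the exact additive gap at every radius. To our knowledge, this curve is new for the coverage problem as well.

## 6 Conclusion

In the shift model of [12], the supremum of the benefit of a stochastic representation is $G(\epsilon)$ when a sufficient invariant feature exists. Among invariant representations of general atomless sources, it is $\epsilon(1-\epsilon)$. In the first case, the class-wise coefficient $\bar\alpha$ gives a bound whose minimum is the minimax risk. We leave open the exact gain for a fixed number of classes, and its finite-sample counterpart.

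## Appendix: Proof

### Proof of Theorem 1

We use Lemmas 1 and 2, which are proved below. Attainment is part of Lemma 1.

**Upper bound.** Let $a$ maximize $V$. Let $\hat a\in\{0,1\}^K$ have independent coordinates with $\Pr(\hat a_y=0)=q(a_y)$. Using (2) to distribute the linear term of $V$ over the sets $E$, we get
$$V(a)-\mathbb E\,V(\hat a)=\sum_Ew(E)\,\Psi\big((a_y)_{y\in E}\big).\tag{4}$$
By Lemma 2 and (2), this is at most $G(\epsilon)\sum_Ew(E)|E|=KG(\epsilon)$. Lemma 1 now gives the upper bound.

**Lower bound.** In Example 1 the sources coincide, so the identity is a sufficient invariant feature. The weight $w$ is uniform on $m$-sets, with total mass $K/m$. Thus $V(1/m,\dots,1/m)=K(1-\epsilon)/m$.

Let $a$ be binary, with a fraction $c$ of zeros. Among $m$ independent uniform labels, a repetition has probability at most $\binom m2/K$. A uniform $m$-set therefore lies inside the zeros with probability at least $c^m-\binom m2/K$. Hence
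$$\frac{V(a)}K\le\frac{1-c^m}m-\epsilon(1-c)+\frac{m-1}{2K}\le\frac{1-\epsilon}m-G_m(\epsilon)+\frac{m-1}{2K},\tag{5}$$
because the middle expression is maximized at $c=\epsilon^{1/(m-1)}$. Taking $c=1$ shows that $(1-\epsilon)/m-G_m(\epsilon)\ge0$. Since $1/K\le m/(2K)$, Lemma 1 gives
$$1-R_{\rm det}\le\frac{1-\epsilon}m-G_m(\epsilon)+\frac m{2K},\qquad 1-R_{\rm sto}\ge\frac{1-\epsilon}m .$$
This proves the lower bound.

For $\epsilon\ge1/9$, the upper bound holds with $G_2$. Letting $K\to\infty$ in the lower bound then shows $G_m\le G_2$ for every $m$. ∎

### Proof of Lemma 1

**The sharpened bound.** For bounded $g$, we have $|\mathbb E_Pg-\mathbb E_Qg|\le(\sup g-\inf g)\,d_{\rm TV}(P,Q)$. Given $y$, choose a source $s$ with $d_{\rm TV}(\mathcal T_y,\mathcal S_{s,y})\le\epsilon$. For every $t$,
$$\mathbb E_{\mathcal T_y}f_y\ge\mathbb E_{\mathcal S_{s,y}}f_y-\epsilon(\sup f_y-\inf f_y)\ge\mathbb E_{\mathcal S_{t,y}}f_y-\kappa(\Phi)-\epsilon(\sup f_y-\inf f_y).$$
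Averaging over $t$ and $y$ proves the first claim.

**One class.** Let $g:\mathcal X\to[0,1]$ be measurable with $\inf g=0$. We use the following form of the variational formula of Rockafellar and Uryasev [11]:
$$\inf_{d_{\rm TV}(Q,P)\le\epsilon}\mathbb E_Qg=\max_{a\in[0,1]}\big\{\mathbb E_P\min(g,a)-\epsilon a\big\}.\tag{6}$$
The inequality "$\ge$" follows by applying the preceding total variation estimate to $\min(g,a)$.

For "$\le$", choose $a\in[0,1]$ with $P(g>a)\le\epsilon\le P(g\ge a)$. Remove mass $\epsilon$ from $P$, taking all of $\{g>a\}$ and the rest from $\{g=a\}$. The integral of $g$ against what remains is $\mathbb E_P\min(g,a)-\epsilon a$. Now place the removed mass at a point where $g$ is arbitrarily close to zero.

We record two further facts. The value in (6) is at most $(1-\epsilon)\mathbb E_Pg$, as the choice $Q=(1-\epsilon)P+\epsilon\delta_x$ shows. If $g$ is the indicator of a set $D\ne\mathcal X$, the value is $(P(D)-\epsilon)_+$, and it is attained with $a\in\{0,1\}$.

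**Reduced predictors.** Let $A(f)=1-R(h,\Phi)$ be the worst-case accuracy. The constraints on $\mathcal T$ are separate for each class, so
$$A(f)=\frac1K\sum_y\min_t\ \inf_{d_{\rm TV}(Q,\mathcal S_{t,y})\le\epsilon}\mathbb E_Qf_y .$$
Call $f$ *reduced* if $\inf f_y=0$ for all $y$. Every non-constant deterministic predictor is reduced.

In general, put $b_y=\inf f_y$ and $b=\sum_yb_y\le1$. If $b=1$, then $f$ is constant and $A(f)=1/K$. Otherwise $f'_y=(f_y-b_y)/(1-b)$ defines a reduced predictor, and
$$A(f)=b/K+(1-b)A(f')\le\max\{1/K,A(f')\}.\tag{7}$$

**Upper bound on accuracy.** Let $f$ be reduced. Apply (6) to $f_y$ and $\mathcal S_{1,y}$, and let $a_y$ be a maximizer, chosen binary if $f$ is deterministic. Then
$$KA(f)\le\int\!\!\int_0^\infty\sum_{y\in E(x,\lambda)}\min\{f_y(x),a_y\}\,d\lambda\,d\mu(x)-\epsilon\sum_ya_y\le V(a).$$
Together with (7), this gives "$\le$" in both formulas.

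**Attainment.** A constant encoder has accuracy $1/K$, and the sharpened bound is exact for it. If $\sum_ya_y<1$, then (2) gives $V(a)\le(1-\epsilon)\sum_ya_y<1$, so such $a$ can be ignored.

Otherwise, let $f$ be the predictor in step 2 of Algorithm 1, with $\mathcal Z=\mathcal Y$. It is a function of $u$, hence invariant. It satisfies $0\le f_y\le a_y$, and it is deterministic when $a$ is binary.

Each set $E(x,\lambda)$ is an initial segment of the order used at $x$. It therefore receives total probability $\min\{1,a(E(x,\lambda))\}$, which gives
$$\sum_y\mathbb E_{\mathcal S_{1,y}}f_y=\sum_Ew(E)\min\{1,a(E)\}.$$
By invariance, the same holds in every source. The sharpened bound for $f$ is thus at most $1-V(a)/K$. This proves the remaining claims. ∎

### Proof of Lemma 2

For scalar $a$, define
$$F_m(a)=\frac{\min\{1,ma\}-1+q(a)^m}m+\epsilon\big(1-q(a)-a\big).$$
Suppose that all $a_i$ lie in an interval on which $q$ is both convex and log-concave, and let $\bar a$ be their mean. Then $\sum_iq(a_i)\ge mq(\bar a)$ and $\prod_iq(a_i)\le q(\bar a)^m$. Hence
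$$\Psi(a_1,\dots,a_m)\le mF_m(\bar a).\tag{8}$$

**Case 1: $\epsilon\ge1/9$.** The target is $G_2=\epsilon(1-\epsilon)/2$. Put
$$a_-=\max\{0,(3\epsilon-1)/4\},\qquad a_+=\tfrac12+\tfrac34\epsilon .$$
Note that $a_-\le\epsilon/2$. An entry $a_i<a_-$ has $q(a_i)=1$, and deleting it lowers $\Psi$ by at most $(1-\epsilon)a_i\le G_2$. The empty tuple has $\Psi=0$. We may therefore assume that all $a_i\ge a_-$.

On this range, $q$ is the positive part of an affine function, so (8) applies. Extend $q$ and $F_m$ to $[a_-,\infty)$ by the same formulas. It remains to prove $F_m\le G_2$ there.

For $a\ge a_+$, we have $q(a)=0$ and $F_m(a)\le\epsilon(1-a_+)\le G_2$. On $[a_-,a_+]$, the function $F_m$ is convex on each side of $1/m$. So we need only check $a_-$, and also $1/m$ when it lies in $(a_-,a_+)$.

If $\epsilon\ge1/3$, then $q(a_-)=1$ and $F_m(a_-)\le(1-\epsilon)a_-\le G_2$. If $\epsilon<1/3$, then $a_-=0$ and $F_m(0)\le\epsilon(1/3-\epsilon)\le G_2$.

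At $a=1/m\in(a_-,a_+)$, the required inequality is
$$\Big(\epsilon+\frac23-\frac4{3m}\Big)^m\le\frac{\epsilon(3m\epsilon+m-2)}6 .\tag{9}$$
For $m=1$, it reads $(1-\epsilon)(4-3\epsilon)\ge0$.

Let $m\ge2$. The condition $1/m>a_-$ gives $\epsilon\in[\frac19,\frac{m+4}{3m}]$. Take $m$-th roots in (9). The left side becomes affine in $\epsilon$. The right side becomes concave, because it is the geometric mean of two positive affine functions raised to the power $2/m\le1$. It suffices to check the two endpoints.

- At $\epsilon=\frac{m+4}{3m}$, (9) reads $1\le\frac{(m+1)(m+4)}{9m}$, which is $(m-2)^2\ge0$.
- At $\epsilon=\frac19$, it reads $(\frac79-\frac4{3m})^m\le\frac{2m-3}{81}$. This is an equality for $m=2,3$. For $m=4$, it is $256/6561\le405/6561$. For $m\ge5$, the left side is at most $(7/9)^5e^{-12/7}<0.06<7/81$.

**Case 2: $\epsilon<1/9$.** Put $L=\ln(1/\epsilon)>2$. The function $q(a)=e^{-La/(1-a)}$ is log-concave. It is also convex, since
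$$q'(a)=-\frac{Lq(a)}{(1-a)^2},\qquad q''(a)=\frac{Lq(a)}{(1-a)^4}\big(L-2(1-a)\big)\ge0 .$$
By (8), it suffices to prove $F_m(a)\le G$ for all $m$ and $a$.

*Step 1: $a\le1/m$.* The map $z\mapsto z^m/m-\epsilon z$ is convex and nondecreasing on $q([0,1/m])$. Indeed, for $m\ge2$ this range is $[\epsilon^{1/(m-1)},1]$, and for $m=1$ the claim is immediate. Hence $F_m$ is convex on $[0,1/m]$. Its endpoint values are $F_m(0)=0$ and $F_m(1/m)=G_m$, where we set $G_1=0$. So $F_m\le G$ on this interval.

Now let $a>1/m$, and choose $n\ge1$ with $\frac1{n+1}<a\le\frac1n$. Then $m\ge n+1$. Since $q(a)^m/m$ is nonincreasing in $m$, we have $F_m(a)\le F_{n+1}(a)$. It remains to bound $F_{n+1}$ on $[\frac1{n+1},\frac1n]$.

*Step 2: $n=1$.* On $(1/2,1)$, convexity of $q$ gives
$$F_2'=|q'|(\epsilon-q)-\epsilon\le\epsilon\big(|q'(1/2)|-1\big)=\epsilon(4L\epsilon-1)<0,$$
because $4L\epsilon\le\frac49\ln9<1$. Thus $F_2\le F_2(1/2)=G_2$ on $[1/2,1]$.

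*Step 3: $n\ge2$.* Substitute
$$v=L\Big(\frac a{1-a}-\frac1n\Big)\in[0,\Delta],\qquad\Delta=\frac L{n(n-1)},\qquad q_0=\epsilon^{1/n}=e^{-(n-1)\Delta}.$$
Then $q(a)=q_0e^{-v}$, and
$$\frac{F_{n+1}(a)}\epsilon=1-a-q_0J(v),\qquad J(v)=e^{-v}-\frac{e^{-(n+1)v}}{n+1}.$$
Put $\rho=(n+1)^{-1/n}$. We have $J(0)=\frac n{n+1}$. The function $-J'(v)=e^{-v}-e^{-(n+1)v}$ has maximum $\frac n{n+1}\rho$, attained at $e^{-v}=\rho$. Therefore
$$\frac{F_{n+1}(a)}\epsilon\le H(v):=\frac1{1+1/n+v/L}-\frac n{n+1}\,q_0\,(1-\rho v).$$
The function $H$ is convex, and $H(0)=G_{n+1}/\epsilon$. So it suffices to bound
$$H(\Delta)=\frac{n-1}n-\frac n{n+1}\,q_0\,(1-\rho\Delta).$$
Let $\Delta_0=2\ln(n+1)/n$, so that $\rho=e^{-\Delta_0/2}$.

If $\Delta\le\Delta_0$, then $\rho\Delta\le\Delta e^{-\Delta/2}\le1-e^{-\Delta}$. Since $q_0e^{-\Delta}=\epsilon^{1/(n-1)}$,
$$H(\Delta)\le\frac{n-1}n-\frac n{n+1}\,\epsilon^{1/(n-1)}\le\frac{G_n}\epsilon .$$

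If $\Delta\ge\Delta_0$, we use
$$H(\Delta)-H(0)=\frac{n^2\rho\,\Delta e^{-(n-1)\Delta}-1}{n(n+1)} .$$
The map $\Delta\mapsto\Delta e^{-(n-1)\Delta}$ decreases beyond $1/(n-1)$, and $\Delta_0\ge1/(n-1)$. Applying $\ln z\le z^\theta/(e\theta)$ with $\theta=1-1/n$, we obtain
$$n^2\rho\,\Delta e^{-(n-1)\Delta}\le\frac{2n}{n+1}\cdot\frac{\ln(n+1)}{(n+1)^{1-1/n}}\le\frac{2n^2}{e(n^2-1)}\le\frac8{3e}<1 .$$
Hence $H(\Delta)\le H(0)$. In both cases, $F_{n+1}(a)\le\max\{G_n,G_{n+1}\}\le G$. ∎

### Proof of Theorem 2

Replace (3) by $q(a)=2\epsilon(1-a)$, and define $\Psi$ and $F_m$ with this choice. Both (4) and (8) still hold. We claim that
$$mF_m(a)\le(m-1)\,\epsilon(1-\epsilon).$$
By convexity on each side of $1/m$, it suffices to check three points.

- At $a=1$, the left side is zero.
- At $a=0$, it is $(2\epsilon)^m-1+m\epsilon(1-2\epsilon)\le(1-2\epsilon)(m\epsilon-1)\le(m-1)\epsilon(1-\epsilon)$.
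- At $a=1/m$ with $m\ge2$, it is $(2\epsilon)^m(1-1/m)^m+(m-1)\epsilon(1-2\epsilon)$. The first term is at most $4\epsilon^2(1-1/m)^m\le(m-1)\epsilon^2$. The last step is an equality for $m=2$, and follows from $4/e<2$ for $m\ge3$.

Since $\sum_Ew(E)=\int\max_yp_y\,d\mu=K(1-r)$, we have $\sum_Ew(E)(|E|-1)=Kr$. The upper bound follows from (4) and Lemma 1.

For the lower bound, let $k$ classes form Example 1 with $m=2$, and place each other class on its own new point. Then $r=k/(2K)$. Each added class contributes $1-\epsilon$ to both maxima of $V$. By (5), these maxima differ by at least $kG_2(\epsilon)-1/2$. Both are nonnegative, so taking the maximum with $1$ in Lemma 1 reduces their difference by at most $1$. Dividing by $K$ completes the proof. ∎

### Proof of Theorem 3

**i)** We use the theorem of Dvoretzky, Wald and Wolfowitz [4]. Given finitely many atomless probability measures $\nu_i$ and a measurable simplex-valued $f$, there is a measurable partition $D_1,\dots,D_K$ with $\nu_i(D_j)=\int f_j\,d\nu_i$ for all $i,j$.

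Constant predictors achieve accuracy $1/K$, so by (7) it suffices to treat reduced $f$. Apply the theorem to all the measures $\mathcal S_{t,y}$, and put $c_y=\min_t\mathbb E_{\mathcal S_{t,y}}f_y$. The worst-case accuracy on class $y$ is at most $(1-\epsilon)c_y$ for $f$, and at least $(c_y-\epsilon)_+$ for the partition. The difference is largest at $c_y=\epsilon$, where it equals $\epsilon(1-\epsilon)$.

If the original representation is invariant, then $\mathbb E_{\mathcal S_{t,y}}f_j$ does not depend on $t$. Reduction preserves this property. The partition is then an invariant encoder with $\mathcal Z=\mathcal Y$, which proves the second bound.

**ii)** Let $\mathcal X$ consist of $2K$ disjoint unit intervals, with uniform distributions $P_1,\dots,P_K,Q_1,\dots,Q_K$. Put $W(j|y)=\epsilon\mathbf 1\{j=y\}+(1-\epsilon)/K$, and set
$$\mathcal S_{1,y}=P_y,\qquad\mathcal S_{2,y}=\Big(1-\frac1K\Big)P_y+\frac1K\sum_jW(j|y)\,Q_j .$$
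Let the stochastic encoder draw a label from $W(\cdot|y)$ on the interval of $P_y$, and output $j$ on the interval of $Q_j$. Its latent law for class $y$ is $W(\cdot|y)$ in both sources, so it is invariant. Every admissible $\mathcal T_y$ gives mass at least $1-1/K-\epsilon$ to the interval of $P_y$. The worst-case accuracy is therefore at least $\epsilon(1-\epsilon)-1/K$.

Now take a deterministic invariant representation with decision regions $D_y$. The equality $\mathcal S_{1,y}(D_y)=\mathcal S_{2,y}(D_y)$ gives
$$P_y(D_y)=\sum_jW(j|y)\,Q_j(D_y)\le\epsilon+\frac1K\sum_jQ_j(D_y).$$
Hence $\sum_y(P_y(D_y)-\epsilon)_+\le1$. By (6), a non-constant predictor has worst-case accuracy at most $1/K$. A constant one has accuracy exactly $1/K$.

**iii)** Take one unit interval for each $m$-set $E\subseteq\mathcal Y$. For each $y$, let $\mathcal S_{1,y},\dots,\mathcal S_{T,y}$ be the uniform distributions on the intervals with $E\ni y$. Guessing uniformly in $E$ has worst-case accuracy at least $(1-\epsilon)/m=\epsilon(1-\epsilon)$.

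Under a non-constant deterministic predictor, class $y$ has positive worst-case accuracy only if $D_y$ occupies more than $1/m$ of every interval with $E\ni y$. If $m$ classes had this property, they would overfill their common interval. The accuracy is thus at most $(m-1)/K$, and this bound also covers constant predictors. ∎

### Proof of the limits in Example 1

Let $m=2$ and $\epsilon=1/2$. The Bayes accuracy is $1/2$. By (7) and the first fact after (6), the worst-case accuracy of any predictor is at most $\max\{1/K,1/4\}$. Uniform guessing attains $1/4$, so $R_{\rm sto}=3/4$ for $K\ge4$. Theorem 1 then gives $R_{\rm det}\to7/8$.

Finally, let $(h,\Phi)$ have source accuracy $c$, and let $x,x'$ be independent uniform two-element subsets of $\mathcal Y$. Testing the latent event $h^{-1}(x)$ gives
$$\alpha_{\rm TV}(\Phi)\ge\mathbb E\sum_{y\in x}\big(f_y(x)-f_y(x')\big)=2c-\frac2K .$$
The right-hand side of (1) is therefore at least $1-c+(c-1/K)=1-1/K$. A constant encoder attains this value. ∎
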